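# Finding the Minimum of a Function: The Exact Cost of Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many exact point queries are needed to find the minimum of a $C^r$ function on $[0,1]^d$ that satisfies a level set condition of order $s$. Cohen, DeVore, Petrova and Wojtaszczyk gave an algorithm that needs no bound $M$ for the semi-norm, at the cost of a factor $(\log M)^2$ in the number of queries, and left open whether the logarithm can be removed. We answer this question for all $d$, $r$ and $0<s<d$. First we determine the query complexity when $M$ is known, with its dependence on $M$ and on the level set constant. The resulting error decay can be algebraic, exponential or doubly exponential. We then construct one algorithm, which is given none of the parameters, that attains this complexity up to a constant except when $r=1$, or $r=2$ and $s\le 1/2$, or $r\ge3$ and $s<1/r$. In these exceptional cases an overhead $\varphi(M)$ is attainable if and only if $\sum_i 1/\varphi(2^i)<\infty$.

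**Keywords:** global minimization, universal algorithms, level sets, query complexity

**MSC numbers:** 65K99, 68Q25, 41A25, 90C60

## 1 Introduction

Let $m(f)$ be the minimum of a function $f$ on $\Omega:=[0,1]^d$. An algorithm asks for at most $n$ values of $f$, at adaptively chosen points, and returns an estimate $\hat m_n(f)$. Its error is $E_n(f):=|\hat m_n(f)-m(f)|$. Only queries are counted, not arithmetic operations.

For an integer $r\ge1$, let $\mathcal C(r,M,d)$ consist of the $f\in C^r(\Omega)$ with $|f|_{C^r}:=\max_{0<|\alpha|\le r}\|D^\alpha f\|_\infty\le M$. We combine this with the following condition of Perevozchikov [8].

**Level Set Condition:** *$f\in\mathcal L(s,L)$ means that*
$$|\{x\in\Omega: f(x)\le m(f)+\delta\}|\le L\delta^s,\qquad \delta>0 .$$

Throughout, $0<s<d$ and
$$\mathcal K(r,M,s,L):=\mathcal C(r,M,d)\cap\mathcal L(s,L),\qquad A:=LM^s .$$
Constants $c,C>0$ depend only on $d,r,s$ unless another dependence is shown, and $\log=\log_2$.

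An algorithm is *universal* if it is not told $M$. Horn [5] constructed one for Lipschitz functions. The main theorem of Cohen, DeVore, Petrova and Wojtaszczyk [4, Theorem 3.2] gives, for each $r$, a universal algorithm such that for $M\ge2$ and $L\ge1$,
$$E_n(f)\le CM\Big(\frac{A(\log M)^2}{n}\Big)^{\frac r{d-s}},\qquad f\in\mathcal K(r,M,s,L). \tag{1.1}$$
For Lipschitz functions they prove a matching lower bound without the logarithm, and they leave open whether the logarithm is needed. They give no lower bound for $r\ge2$.

The tree algorithms of Munos [6] and of Bartlett, Gabillon and Valko [1] also work with unknown smoothness. Their bounds are expressed through a near-optimality dimension, lose factors that grow with $n$, and do not exploit high order polynomial approximation. For noisy queries, Wang, Balakrishnan and Singh [9] obtain rates in which $d-rs$ takes the place of $d$. They assume that $r$ and $M$ are known, and impose a regularity condition under which the covering numbers of level sets are controlled by their volumes. We make neither assumption.

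To measure the cost of universality we need the optimal performance for known $M$. Write
$$s=d-q+\sigma,\quad q\in\{1,\dots,d\},\quad 0<\sigma\le1,\qquad \gamma:=q-\min(1,r\sigma).$$
Then $0\le\gamma\le d-s$, and $\gamma<d-s$ whenever $r\ge2$ and $s$ is not an integer. For small $h>0$ define $\Psi(h)=\Psi(h;A)$ by the following table.

| Case | Range | $\Psi(h)$ if $\gamma>0$ | $\Psi(h)$ if $\gamma=0$ |
|---|---|---|---|
| I | $r\sigma<1$, or $r\sigma=1$ and $r\le2$ | $Ah^{-\gamma}$ | $A\log\frac1h$ |
| II | $r\sigma=1$, $r\ge3$ | $Ah^{-\gamma}\log\frac1h$ | $A\log\frac1h\,\log\log\frac1h$ |
| III | $1/r<\sigma\le1/2$ | $A^{1/(r\sigma)}h^{-\gamma}$ | $A^{1/(r\sigma)}\log\log\frac1h$ |
| IV | $\sigma>1/2$, $r\ge2$ | $h^{-\gamma}$ | $1$ |

Call $(r,s)$ *exceptional* if
$$r=1,\qquad\text{or}\quad r=2,\ s\le\tfrac12,\qquad\text{or}\quad r\ge3,\ s<\tfrac1r .$$
These are the pairs in Case I for which $r=1$ or $q=d$. They satisfy $\gamma=d-rs$.

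We prove the following about the number of queries needed for error $Mh^r$ on $\mathcal K(r,M,s,L)$.

* If all parameters are known and $A\ge A_0(d,r,s)$, this number lies between $c\Psi(h)$ and $C\Psi(h)$ (Theorems 2.6 and 4.3).
* If $(r,s)$ is not exceptional, $C\Psi(h)$ queries suffice for one algorithm that knows none of $r,M,s,L$ (Theorem 3.1).
* If $(r,s)$ is exceptional, a universal algorithm can manage with a constant times $\varphi_i\Psi(h)$ queries for every $M=2^i$, $i\geq0$, if and only if $\sum_i1/\varphi_i<\infty$ (Theorems 3.1 and 4.4).

These statements hold for $h$ below a threshold that may depend on $M$ and $L$. The upper bounds are deterministic, and the lower bounds allow randomization. Theorem 3.1 also contains a bound without such a threshold, which improves (1.1) for every $r$ and $s$.

In particular, the question in [4] has a negative answer for Lipschitz functions. The overhead $\log M(\log\log M)^2$ is attainable, while $\log M\log\log M$ is not. For smoother functions (1.1) can be very far from the truth. If $d=1$, $s=1/2$ and $r\ge3$, it gives the rate $n^{-2r}$, whereas our universal algorithm has error at most $M\exp(-\exp(cnA^{-2/r}))$ for large $n$.

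In §2 we analyze core algorithms that are given a guess $\lambda\ge M$, and we track how little a large guess costs. In §3 we combine them into the universal algorithm. The lower bounds are in §4.

Dyadic trees with local interpolation, run in parallel over guesses, come from [4]. Our use of Rolle's theorem along lines is related to Yomdin's study of zero sets [10]. Superlinear convergence of successive interpolation near a nondegenerate minimum is classical [3], as are lower bounds by hidden bumps [7]. The summability condition is analogous to Kraft's inequality in unbounded search [2].

## 2 Core algorithms

Every minimizer is a vertex of $\Omega$ or lies in the relative interior of a face $F$ of dimension $k\ge1$, possibly $F=\Omega$. We search each face separately.

We identify $F$ with $[0,1]^k$ and write $\nabla$ for the gradient along $F$. We put $g:=f-m(f)$ and let $V(\delta)$ be the $k$-dimensional measure of $\{x\in F:g(x)\le\delta\}$. The estimate of each algorithm is always the least value it has seen.

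### 2.1 Core algorithm on a face

For a closed dyadic cube $Q\subset F$ of side $H$, let $P_Q$ be the interpolant of $f$ of coordinate degree $r$ on the equispaced tensor grid in $Q$. Interpolation is a bounded projection that reproduces the Taylor polynomial of degree $r$. Hence, by scaling, there is a $C_1=C_1(d,r)\ge1$ such that
$$|f-P_Q|+H|\nabla f-\nabla P_Q|\le C_1MH^r\ \text{ on }Q,\qquad f\in\mathcal C(r,M,d). \tag{2.1}$$

**CORE$(F,r,\lambda)$** *Set $\Gamma_0:=\{F\}$ and do the following for $j=0,1,\dots$.*

**STEP $j$:** *Let $H:=2^{-j}$. For each $Q\in\Gamma_j$, form $P_Q$, query $f$ at a minimizer of $P_Q$ on $Q$, and compute*
$$b_Q:=\min_Q\,(P_Q+H|\nabla P_Q|).$$
*Retain $Q$ if $b_Q\le\min_{Q'\in\Gamma_j}b_{Q'}+2C_1\lambda H^r$. The children of the retained cubes form $\Gamma_{j+1}$.*

Let $N_j$ be the number of cubes retained at Step $j$. For the rest of §2 we assume that
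$$f\in\mathcal K(r,M,s,L)\text{ has a minimizer }\xi\text{ in the relative interior of }F,\qquad K:=\lambda/M\ge1. \tag{2.2}$$

**Lemma 2.1** *We have $N_j\ge1$. After Step $j$ the error is at most $2C_1MH^r$, and at most $C\sum_{i\le j}N_i$ queries have been made. Each retained cube contains a point $x$ with*
$$g(x)+H|\nabla g(x)|\le4C_1\lambda H^r. \tag{2.3}$$

**Proof:** The number $b_Q^*:=\min_Q(f+H|\nabla f|)$ is at least $m(f)$, with equality if $\xi\in Q$. By (2.1), $|b_Q-b^*_Q|\le C_1MH^r$. So, by induction on $j$, a cube containing $\xi$ is retained at every step. Comparing any retained cube with this one gives (2.3).

If $\xi\in Q$ and $z$ minimizes $P_Q$ on $Q$, then
$$f(z)\le P_Q(\xi)+C_1MH^r\le m(f)+2C_1MH^r.$$
Finally, each cube costs a bounded number of queries and $\#\Gamma_{i+1}=2^kN_i$. □

### 2.2 Counting the retained cubes

The first estimate involves the actual slope $\Lambda:=\max_i\|\partial_if\|_{L_\infty(\Omega)}\le M$. This will matter because, for $r\ge2$, the slope can be estimated from queries.

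**Lemma 2.2** *We have $L\Lambda^s\ge d^{-s}$. If $k\ge q$, put $\sigma_k:=s-d+k\in(0,s]$ and $A_k:=A(\Lambda/M)^{d-k}$. Then $d^{-s}\le A_k\le A$ and*
$$V(\delta)\le d^sA_k(\delta/M)^{\sigma_k},\qquad\delta>0. \tag{2.4}$$

**Proof:** Since $g\le d\Lambda$ on $\Omega$, we have $1\le L(d\Lambda)^s$. This also gives the lower bound for $A_k=L\Lambda^{d-k}M^{\sigma_k}$, and it proves (2.4) for $\delta>\Lambda$.

If $\delta\le\Lambda$, thicken $\{x\in F:g\le\delta\}$ into $\Omega$ by $\delta/\Lambda$ in each of the $d-k$ normal directions. On the resulting set $g\le d\delta$. Thus $V(\delta)(\delta/\Lambda)^{d-k}\le L(d\delta)^s$, which is (2.4). □

Let $\rho:=\min(r,2)$. By (2.3) and Taylor's theorem, $g\le C\lambda H^\rho$ throughout each retained cube. Therefore
$$N_j\le CK^sA_k2^{j(k-\rho\sigma_k)},\qquad k\ge q. \tag{2.5}$$

When $r\ge3$ and $k=q$ we need a finer count. Call a segment $[x-v,x+v]\subset F$ a *dip* if
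$$2g(x)<\min\{g(x-v),g(x+v)\}.$$
Let $W:=(r^{-1}\mathbb Z\cap[-1,1])^k$.

**Lemma 2.3** *Let $r\ge2$.*

(i) *The number of pairwise disjoint dips of length at least $2^{-j}/r$ on a line $l$ is at most*
$$C\Big(1+\sum_{i=0}^j2^i\operatorname{length}\{x\in l\cap F:g(x)\le CM2^{-ir}\}\Big).$$

(ii) *There are constants $K_0$ and $0<\eta\le1$ with the following property. Suppose that $x+[-2H,2H]^k\subset F$, $\delta\ge MH^r$ and $g(x)\le\delta$, and that the maximum $G$ of $g$ on $x+[-H,H]^k$ exceeds $K_0\delta$. Then for some nonzero $v\in W$, the segment $[x'-Hv,x'+Hv]$ is a dip whenever $|x'-x|\le\eta H$.*

**Proof:** (i) Group the dips into consecutive blocks of $r$, leaving fewer than $r$ over. Let $I$ be the convex hull of a block. Each dip has an interior critical point of $g|_l$. By Rolle's theorem, each derivative of $g|_l$ of order $1,\dots,r-1$ vanishes somewhere in $I$. So the oscillation of $g$ on $I$ is at most $CM|I|^r$. The value at the center of a dip is smaller than this oscillation. Hence $g\le CM|I|^r$ on $I$.

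The hulls are disjoint, and each satisfies $2^{-i}\le|I|\le2\sqrt k\,2^{-i}$ for some $0\le i\le j$. Counting the hulls for each $i$ by their total length proves (i).

(ii) Let $P$ be the Taylor polynomial of degree $r-1$ of $w\mapsto g(x+Hw)$ at $0$. Its error on $[-2,2]^k$ is at most $CG/K_0$. For large $K_0$, its norm $\|P\|$ on $[-1,1]^k$ therefore lies between $G/2$ and $2G$, and $|\nabla P|\le CG$ on $[-2,2]^k$.

For any nonzero $P$ of degree less than $r$, the polynomial $P(v)P(-v)$ is nonzero and has degree at most $2r-2$. It cannot vanish on all of $W$. By compactness of the unit sphere of such polynomials, some $v\in W$ satisfies $|P(\pm v)|\ge c\|P\|$ for both signs. Since $g\ge0$, for $|w|\le\eta$ we get
$$g(x+Hw\pm Hv)\ge(c/2-C\eta-C/K_0)G,\qquad g(x+Hw)\le(C\eta+C/K_0)G .$$
Taking $\eta$ small and $K_0$ large gives the dips, and it also forces $v\neq0$. □

With $C$ as in Lemma 2.3(i), set
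$$U_j:=1+\sum_{i=0}^j2^iV(CM2^{-ir}).$$
This quantity does not depend on the guess $\lambda$.

**Lemma 2.4** *If $r\ge2$, then $N_j\le C2^{jk}V(C\lambda2^{-jr})+C2^{j(k-1)}U_j$.*

**Proof:** Let $H=2^{-j}$ and $\delta=4C_1\lambda H^r$. At most $CH^{1-k}$ cubes are within $2H$ of the boundary of $F$, and at most $H^{-k}V(K_0\delta)$ cubes are contained in $\{g\le K_0\delta\}$. In every other retained cube, Lemma 2.3(ii) applies at the point given by (2.3).

For $v\in W\setminus\{0\}$, let $X_v$ be the set of $x'$ for which $[x'-Hv,x'+Hv]$ is a dip. Each remaining cube contains the center of a ball of radius $\eta H$ lying in some $X_v$. These balls have bounded overlap, so there are at most $CH^{-k}\sum_v|X_v|$ such cubes.

On a line parallel to $v$, take a maximal disjoint family of these dips. Every point of $X_v$ on the line is within $2H|v|$ of one of their centers. Lemma 2.3(i) and Fubini's theorem give $|X_v|\le CHU_j$. □

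For $k=q$ and $r\ge3$, the bounds (2.4) and $V\le1$ now give
$$N_j\le CK^sA_q2^{j(q-r\sigma)}+C2^{j(q-1)}U_j,\qquad U_j\le C\begin{cases}A_q2^{j(1-r\sigma)},&\text{Case I},\\ A(j+1),&\text{Case II},\\ A^{1/(r\sigma)},&\text{Case III}.\end{cases} \tag{2.6}$$
In Case III we split $\sum_i\min(2^i,CA2^{i(1-r\sigma)})$ at $2^i=A^{1/(r\sigma)}$.

### 2.3 Core algorithm on an edge

When $\gamma=0$ and $r\ge3$, halving the intervals at each step is too slow. We then use the following algorithm, in which $F$ is an edge and $K_1=K_1(r)$ is a large constant.

**EDGE$(F,r,\lambda)$** *Keep a list of closed intervals, initially $\{F\}$. When an interval $I$ enters the list, interpolate $f$ at $r$ equispaced points of $I$ by a polynomial $P_I$ of degree less than $r$, and query $f$ at a minimizer of $P_I$ on $I$. Put*
$$\tau_I:=\lambda|I|^r,\qquad p_I:=\min_IP_I,\qquad\varrho(I):=(\max_IP_I-p_I)/\tau_I .$$

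**STEP:** *Remove a longest interval $I$ from the list. Let $\hat m$ be the least value seen so far.*

* *If $p_I>\hat m+\tau_I$, discard $I$.*
* *Otherwise, if $\varrho(I)\le K_1$, call $I$ flat and add its two halves to the list.*
* *Otherwise, call $I$ steep and add those components of $\{x\in I:P_I(x)\le p_I+6\tau_I\}$ that contain a point where $P_I\le p_I+2\tau_I$.*

**Lemma 2.5** *Let $k=1$ and $r\ge3$. Then **EDGE** reaches error $2M2^{-jr}$ after at most*
$$C\sum_{i=0}^j2^iV(C\lambda2^{-ir})+CU_j\log(j+2)$$
*queries.*

**Proof:** We have $|f-P_I|\le M|I|^r\le\tau_I$ on $I$. If $\xi\in I$, then $I$ is not discarded and $P_I(\xi)\le p_I+2\tau_I$. So the list always has an interval containing $\xi$, and $\hat m\le m(f)+2MH^r$, where $H$ is the greatest length in the list. It follows that
$$\min_Ig\le4\tau_I\ \text{ ($I$ flat or steep)},\qquad \max_Ig\le(K_1+4)\tau_I\ \text{ ($I$ flat)}, \tag{2.7}$$
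and that $\operatorname{osc}_Ig\ge(K_1-2)\tau_I$ if $I$ is steep.

Each interval has at most $r$ children. It therefore suffices to count the flat and steep intervals of length at least $2^{-j}$.

*Depth below a steep interval.* Let $J$ be a child of a steep $I$. The polynomial $P_I-p_I$ has degree less than $r$ and is bounded by $6\tau_I$ on $J$. Hence $\varrho(I)\le C(|I|/|J|)^{r-1}$. In particular $|J|\le|I|/2$ when $K_1$ is large.

At an endpoint $a$ of $J$ that is interior to $I$ we have $P_I(a)=p_I+6\tau_I$, and so
$$f(a)\ge\min_Jf+2\tau_I. \tag{2.8}$$
There is such an endpoint. For large $K_1$ we conclude that
$$\varrho(J)\ge2(|I|/|J|)^r-2\ge c\,\varrho(I)^{r/(r-1)}\ge\varrho(I)^{1+1/r}.$$
Thus no descendant of a steep interval is flat. Also, $\varrho$ grows doubly exponentially and $|J|\le C\varrho(I)^{-1/(r-1)}$. So only $C\log(j+2)$ generations can have members of length at least $2^{-j}$.

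*Flat intervals.* By the previous step these are dyadic. By (2.7), at most $2^iV(C\lambda2^{-ir})$ of them have length $2^{-i}$.

*Width below a steep interval.* Call a steep interval a *root* if it has no steep ancestor. On a root $I$ the function $f$ has fewer than $r$ critical points, since otherwise Rolle's theorem gives $\operatorname{osc}_If\le M|I|^r$.

An endpoint $a$ of $J$ satisfying (2.8) belongs to no child of $J$. Indeed, on those children $f\le\min_Jf+8\tau_J$, and $8\tau_J\le\tau_I$. So if a descendant of a root contains neither endpoint of the root, both its endpoints satisfy (2.8) relative to its parent. It then has an interior critical point. The members of one generation are disjoint, so there are at most $r+1$ of them.

*The number of roots.* It remains to show that at most $CU_j$ roots have length at least $2^{-j}$. Roots have disjoint interiors. We may assume that $F$ is not a root, so that each root is half of a flat interval.

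Let $5I$ denote the concentric dilate of $I$. Suppose that $I,I'$ are roots with $|I'|\le|I|$ and $5I\cap5I'\ne\emptyset$. By (2.7), $g\le CK_1\lambda|I'|^r$ on $I'$. Extrapolating the Taylor polynomial of degree $r-1$ from $I'$ to $I$ gives
$$(K_1-2)\lambda|I|^r\le\max_Ig\le CK_1\lambda|I'||I|^{r-1}+C\lambda|I|^r,$$
with $C$ independent of $K_1$. For large $K_1$ this forces $|I'|\ge c|I|$.

Each $5I$ therefore meets only boundedly many $5I'$, and a fixed fraction of the roots under consideration have pairwise disjoint dilates. All but two of these dilates lie in $F$. If $K_1-2>4K_0$, Lemma 2.3(ii) with $H=|I|$ and $\delta=4\tau_I$ places a dip of length at least $2|I|/r$ in each of them. Lemma 2.3(i) bounds their number by $CU_j$. □

### 2.4 Performance of the core algorithms

Let $n(h)$ be the number of queries after which **CORE** has error at most $Mh^r$. When $k=1$ and $r\ge3$, take the smaller of the numbers for **CORE** and **EDGE**. Call an exponent $\gamma'$ *admissible* if $\gamma'>\gamma$, or if $\gamma'=\gamma>0$ and we are not in Case II.

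**Theorem 2.6** *Assume (2.2). If $\gamma=0$, then $k=1$ and Case IV does not occur. In general, the following hold.*

(i) *For admissible $\gamma'$ and $0<h\le1$, we have $n(h)\le C(\gamma')K^sAh^{-\gamma'}$.*

(ii) *In Case I, if $k=q$, or if $r=1$ and $k>q$, then for $h\le1/2$,*
$$n(h)\le CK^s(\Lambda/M)^{d-k}\Psi(h).$$

(iii) *In every situation not covered by (ii), and for $h\le h_0(A)$,*
$$n(h)\le C\Psi(h)+C(A)K^s\frac{\Psi(h)}{\log\Psi(h)}.$$

**Proof:** Let $j$ be the least integer with $2C_12^{-jr}\le h^r$, so that $2^j\le C/h$. By Lemma 2.1 we need to sum $N_0,\dots,N_j$. Recall that $\gamma\ge q-1$ and $A\ge d^{-s}$. There are four possibilities.

(a) If $k<q$, then $N_i\le2^{i(q-1)}$ with $q-1\ge1$. This gives (i) and (iii).

(b) In the situation of (ii), we have $N_i\le CK^sA_k2^{i\gamma}$. This is (2.5) if $r\le2$ and (2.6) if $r\ge3$. Summing gives (i) and (ii).

(c) Suppose that $r\ge2$ and either $k>q$, or $k=q$ in Case IV. The exponent in (2.5) is
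$$k-2\sigma_k=q-2\sigma-(k-q)<q-1\le\gamma.$$
If $\gamma=0$, this contradicts $N_i\ge1$ for large $i$, which proves the first assertion. If $\gamma>0$, the sum is at most $CK^sAh^{-\gamma''}$ for some $\gamma''<\gamma$. This gives (i) and (iii).

(d) Suppose that $k=q$ in Case II or III. Summing (2.6) gives (i). If $\gamma>0$, the terms with $U_i$ sum to at most $C\Psi(h)$. The other terms sum to at most $CK^sAh^{-\gamma}$ in Case II, and to at most $CK^sAh^{-\gamma''}$ with $\gamma''<\gamma$ in Case III. This gives (iii).

If $\gamma=0$, we use Lemma 2.5 instead. Its second term is at most $C\Psi(h)$. By (2.4), its first term is at most $CK^sA(j+1)$ in Case II and $CK^sA$ in Case III. Again (iii) follows. □

When $M$ is known, we query the vertices and run these algorithms on all faces with $\lambda=M$. For small $h$, this gives error $Mh^r$ with $C\Psi(h)$ queries.

## 3 Universal algorithms

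Fix positive numbers $\varphi_i$ with $\sum_{i\ge0}1/\varphi_i\le1$, and put $\varphi(M):=\varphi_{\lceil\log M\rceil}$ for $M\ge1$. The algorithm uses three kinds of guesses: dyadic numbers as in [4], multiples of the observed slope, and a single guess that grows slowly with the budget.

**UNIV$(n)$** *The input is a budget $n\ge2^{d+1}$.*

**STEP 1:** *Let $\nu\ge1$ be the largest integer with $(\nu+1)^d\le n/2$. Query $f$ on the grid $\{0,1/\nu,\dots,1\}^d$. Let $\mu$ be the largest value of $\nu|f(x)-f(x')|$ over grid points at distance $1/\nu$.*

**STEP 2:** *Consider the following pairs $(\lambda,w)$ of a guess and a weight:*
$$(2^i,\,1/\varphi_i),\ i\ge0;\qquad(2^i\mu,\,2^{-i-1}),\ i\ge0\ \text{ (if $\mu>0$)};\qquad(\log\log n,\,1).$$
*For each pair, each $r\ge1$ and each face $F$ of positive dimension, run **CORE**$(F,r,\lambda)$. If $F$ is an edge and $r\ge3$, also run **EDGE**$(F,r,\lambda)$. Stop each run after $\lfloor nw2^{-r}3^{-d}/12\rfloor$ queries.*

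**STEP 3:** *Return the least value observed.*

The weights sum to at most $3$, and there are at most $3^d$ faces. So Step 2 uses at most $n/2$ queries, and only finitely many runs are nonempty.

**Theorem 3.1** *Let $r\ge1$, $0<s<d$ and $f\in\mathcal K(r,M,s,L)$. There is an $h_0=h_0(d,r,s,M,L)>0$ such that **UNIV**$(n)$ has the following properties.*

(i) *If $M\ge1$ and $\gamma'$ is admissible, then for all $n\ge2^{d+1}$,*
$$E_n(f)\le C(\gamma')M\Big(\frac{A\,\varphi(M)}n\Big)^{r/\gamma'}.$$

(ii) *If $(r,s)$ is not exceptional, then $E_n(f)\le Mh^r$ whenever $h\le h_0$ and $n\ge C\Psi(h)$.*

(iii) *If $(r,s)$ is exceptional and $M\ge1$, then $E_n(f)\le Mh^r$ whenever $h\le h_0$ and $n\ge C\varphi(M)\Psi(h)$.*

The exponent $d-s$ is always admissible. Thus (i) contains (1.1), and it allows any overhead whose reciprocals are summable. The constants $C$ do not depend on $M$ or $L$.

**Proof:** If a vertex is a minimizer, Step 1 finds $m(f)$ exactly. By Theorem 2.6, this always happens in Case IV with $\gamma=0$. Otherwise fix a face $F$ with a minimizer in its relative interior, and consider the runs for this $F$ and the true $r$. All observed values are at least $m(f)$, so the other runs can do no harm.

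(i) The guess $\lambda=2^{\lceil\log M\rceil}$ has $1\le K\le2$ and budget $\lfloor cn/\varphi(M)\rfloor$. Apply Theorem 2.6(i) with $h=(C(\gamma')A\varphi(M)/n)^{1/\gamma'}$ and a large enough constant. If this $h$ exceeds $1$, use $E_n(f)\le dM$.

(ii) and (iii). In the cases that remain, $\Psi(h)\to\infty$ as $h\to0$. By decreasing $h_0$ we may assume that $n$ is large in terms of $M$ and $L$.

Suppose first that Theorem 2.6(iii) applies to $F$. Use $\lambda=\log\log n\ge M$. Since $\Psi(h)\le n$, this run needs at most
$$C\Psi(h)+C(A,M)(\log\log n)^s\frac n{\log n}$$
queries. The second term is $o(n)$, and the budget of the run is $\lfloor cn\rfloor$. The budget suffices once $n/\Psi(h)$ exceeds a constant depending only on $d,r,s$.

Suppose next that Theorem 2.6(ii) applies. If $(r,s)$ is exceptional, the guess $2^{\lceil\log M\rceil}$ proves (iii). Otherwise $r\ge2$ and $k=q<d$. The mean value theorem on grid edges and the bound on second derivatives give
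$$\mu\le\Lambda\le\mu+dM/\nu .$$
By Lemma 2.2, $\Lambda\ge L^{-1/s}/d$. So $\mu\ge\Lambda/2$ for large $n$.

Take the least $i\ge0$ with $2^i\mu\ge M$. This guess has $K\le2$ and weight $2^{-i-1}\ge\Lambda/(8M)$. Its budget is therefore at least $\lfloor c(\Lambda/M)n\rfloor$. Since $d-k\ge1$, it needs at most $C(\Lambda/M)\Psi(h)$ queries. The factors $\Lambda/M$ cancel, and (ii) follows. □

**Remark 3.2** For $r=1$ the theorem also holds for functions with Lipschitz constant at most $M$. Replace $\nabla f$ and $\nabla g$ by $0$ in §2.1, and take $\Lambda$ to be the Lipschitz constant. Then (2.1) remains true and the proofs are unchanged.

## 4 Optimality

In this section algorithms may be randomized. They make at most $n$ queries, and their error on $f$ is the expectation of $E_n(f)$.

**Lemma 4.1** *Suppose that $f_0=f_1$ outside a set $S$ and that $m(f_0)-m(f_1)=\varepsilon>0$. If an algorithm has error at most $\varepsilon/4$ on both functions, then its run on $f_0$ queries $S$ with probability at least $1/2$.*

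**Proof:** Use the same random seed for both runs. If the run on $f_0$ avoids $S$, the outputs agree, and the two errors sum to at least $\varepsilon$. Their expected sum is at most $\varepsilon/2$. □

In each dimension, fix $\chi\in C^\infty$ with $0\le\chi\le1$, $\chi(w)=1$ for $|w|\le1/4$, and $\chi(w)=0$ for $|w|\ge1/3$. Put $\psi_p(w):=(1-|w|^p)\chi(2w)$. For an open cube $Q$ with center $y_Q$ and side $t$, write $w_Q(y):=(y-y_Q)/t$.

**Lemma 4.2** *Let $\beta>r$ or $\beta=r=2$, and put $p:=\min(2,\beta)$. Let $u(y):=|y-y_0|^\beta$, where $y_0$ is the center of $[0,1]^k$. Suppose that $Q$ lies in the ball of radius $R\le1/2$ about $y_0$. Set $\varepsilon:=R^\beta$ and*
$$u_Q:=(1-\chi(w_Q))\,u-\varepsilon\,\psi_p(w_Q).$$
*Then $u_Q=u$ outside $Q$, $m(u_Q)=-\varepsilon$, and $u,u_Q\in\mathcal L(k/\beta,4^k)$. Moreover, for some $C_2=C_2(k,r,\beta)$,*
$$|u|_{C^r}\le C_2,\qquad|u_Q|_{C^r}\le C_2\max(1,\varepsilon t^{-r}).$$

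**Proof:** Both $u$ and $\psi_p$ are $C^r$. On $Q$ we have $|D^\alpha u|\le C\varepsilon R^{-|\alpha|}\le C\varepsilon t^{-|\alpha|}$ for $|\alpha|\le r$. Leibniz's rule gives the semi-norm bound.

On the support of $\psi_p(w_Q)$ we have $u_Q=-\varepsilon\psi_p(w_Q)$, and elsewhere $u_Q\ge0$. So $m(u_Q)=-\varepsilon$.

Clearly $|\{u\le\delta\}|\le2^k\delta^{k/\beta}$. If $\delta\ge\varepsilon$, then $\{u_Q\le\delta-\varepsilon\}\subset Q\cup\{u\le\delta\}=\{u\le\delta\}$. If $\delta<\varepsilon$, this set lies in $\{|w_Q|^p\le\delta/\varepsilon\}$. Since $t\le2R$ and $p\le\beta$, its measure is at most $(4R)^k(\delta/\varepsilon)^{k/\beta}=4^k\delta^{k/\beta}$. □

### 4.1 Known semi-norm

**Theorem 4.3** *There is an $A_0=A_0(d,r,s)$ such that the following holds for $A\ge A_0$ and $h\le h_0(A)$. Every algorithm with error at most $Mh^r$ on $\mathcal K(r,M,s,L)$ has $n\ge c\Psi(h)$.*

**Proof:** Let $C_3\ge2$ be a large constant, and put
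$$A_0:=C_3^{1+s},\qquad a:=A/A_0\ge1,\qquad t:=(4C_3)^{1/r}h .$$
Call a function $G$ on $[0,1]^k$ a *model* if $|G|_{C^r}\le C_3$ and either $k=q-1$, or $k=q$ and $G\in\mathcal L(\sigma,C_3a)$. The constants in the constructions below are independent of $a$ and $t$, so $C_3$ can be fixed larger than all of them. We take $t$ small in terms of $a$.

A model defines a function
$$f(y,z):=\frac M{C_3}\big(G(y)+z_1+\dots+z_{d-k}\big)$$
in $\mathcal K(r,M,s,L)$. To check the level set condition, let $\theta:=C_3\delta/M$, so that $L\delta^s=C_3a\theta^s$. Only $\theta\le1$ matters. The level set then has measure at most $C_3a\theta^{\sigma+d-q}=L\delta^s$ if $k=q$, and at most $\theta^{d-q+1}\le\theta^s$ if $k=q-1$.

Call a cube $Q$ a *hiding place* for a model $G$ if another model agrees with $G$ outside $Q$ and has minimum $m(G)-t^r$. Since $Mt^r/C_3=4Mh^r$, Lemma 4.1 applies. The run on $f$ makes a query with $y\in Q$ with probability at least $1/2$. Hence $N$ disjoint hiding places force $n\ge N/2$.

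**Case IV.** If $\gamma=0$, at least one query is needed, because the class is invariant under adding constants. Otherwise take $k=q-1=\gamma$ and $G=0$. The models $-t^r\psi_2(w_Q)$ give $ct^{-\gamma}$ disjoint hiding places.

**Case I with $\gamma>0$.** Apply Lemma 4.2 with $k=q$, $\beta=q/\sigma>r$ and $R^q=at^{r\sigma}$. Multiply $u$ and $u_Q$ by $a^{-1/\sigma}\le1$. Since $a^{-1/\sigma}\varepsilon=t^r$, the resulting functions are models. They give $c(R/t)^q=cat^{-\gamma}$ disjoint hiding places.

**Univariate wells.** In the remaining cases $r\ge2$ and $1/r\le\sigma\le1/2$. We construct a smooth $\omega\ge0$ on $[0,1]$ with the following properties:

* $|\omega|_{C^r}\le C$ and $|\{\omega\le\delta\}|\le Ca\delta^\sigma$ for all $\delta>0$.
* There are $N$ zeros $y_i$, centers of disjoint open subintervals of lengths $H_i\ge t^{2/3}$, on which $|\omega^{(m)}|\le CH_i^{r-m}$ for $m\le r$.
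* $N\ge ca\log(1/t)$ in Case II, and $N\ge ca^{1/(r\sigma)}$ otherwise.

Outside Case II, take $H_i=H:=1/(2\lceil a^{1/(r\sigma)}\rceil)$ and $\omega(y):=H^r\sin^2(\pi y/H)$. Since $\sigma\le1/2$,
$$|\{\omega\le\delta\}|\le C\min\big(1,(\delta/H^r)^{1/2}\big)\le C(\delta/H^r)^\sigma\le Ca\delta^\sigma .$$

In Case II, put $x:=y+\sqrt t$ and $\omega(y):=(x/a)^r\sin^2(\pi a\ln x)$. Then $|\omega^{(m)}|\le C(x/a)^{r-m}$. We use the zeros with $x=\exp(-i/a)\in[2\sqrt t,1/2]$ and take $H_i:=x/(4a)$.

Let $T:=a\delta^{1/r}$. On a block $2^{-l}\le x\le2^{1-l}$, the phase $\pi a\ln x$ has derivative comparable to $a2^l$. So the part of $\{\omega\le\delta\}$ in this block has measure at most $C2^{-l}\min(1,(2^lT)^{r/2})$. Since $r>2$, the sum over $l\ge0$ is at most $CT=Ca\delta^\sigma$.

**Cases II and III with $\gamma>0$.** Take $k=q$ and let $G$ be $\omega$ of the first coordinate. If $Q$ has side $t$ and is centered at a zero of $G$, then $G-t^r\psi_2(w_Q)$ has minimum $-t^r$. Its excess over this minimum is at least $G$, so it is a model. This gives $cNt^{-(q-1)}\ge c\Psi(h)$ disjoint hiding places.

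**Cases I–III with $\gamma=0$.** Now $k=q=1$. We move each zero at random, so that many queries are needed to locate it.

Let $\kappa\le1/8$ be a small constant, $\ell_0:=1$ and $\ell_{p+1}:=\kappa\ell_p^{r-1}$. Let $P$ be the largest index with $\ell_P\ge t^{1/3}$. Then $P\ge c\log(1/t)$ if $r=2$, and $P\ge c\log\log(1/t)$ if $r\ge3$. In each case $NP\ge c\Psi(h)$.

Given signs $\epsilon_0,\dots,\epsilon_{P-1}$, put $x_0:=0$ and $x_{p+1}:=x_p+\epsilon_p\ell_{p+1}$. Let $I_p$ be the open interval of length $\ell_p$ centered at $x_p$, and define
$$\Phi(x):=x-\sum_{p<P}\epsilon_p\ell_{p+1}\,\chi\Big(\frac{x-x_p}{\ell_p}\Big).$$
The two possible choices of $I_{p+1}$ are disjoint, and both lie where the $p$-th cutoff equals $1$. So the derivatives of the cutoffs have disjoint supports.

For small $\kappa$ it follows that $1/2\le\Phi'\le2$. Also, $\Phi$ is the identity near the ends of $I_0$, and $\Phi(x_P)=0$. Its derivatives of orders $1,\dots,r-1$ are bounded by $C$. On $I_p\setminus I_{p+1}$ we have $|\Phi^{(r)}|\le C/\ell_p$ and $|\Phi|\le2\ell_p$, while $\Phi^{(r)}=0$ on $I_P$.

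Choose independent uniform signs for all $N$ wells. On the $i$-th well, replace $\omega(y_i+H_ix)$ by $\omega(y_i+H_i\Phi(x))$, and call the result $G$. This at most doubles the measure of each level set.

To bound the derivatives, note that $\omega_i(x):=H_i^{-r}\omega(y_i+H_ix)$ has derivatives up to order $r$ bounded by $C$. In the chain rule for $\omega_i\circ\Phi$, only the term $\omega_i'(\Phi)\Phi^{(r)}$ needs attention. It is bounded because $|\omega_i'(\Phi)|\le C|\Phi|$. So $G$ is a model for every choice of signs.

As in the previous case, the interval of length $t$ centered at each displaced zero is a hiding place. It lies in the image of $I_P$, since $H_i\ell_P\ge t$. The algorithm therefore reaches at least $N/2$ of these innermost intervals in expectation.

Suppose that when a query falls in a well, we reveal, in order, each not yet revealed sign $\epsilon_p$ of that well for which the rescaled query lies in $I_p$. The revealed signs determine the answer. Given the seed and all earlier revelations, each new sign is uniform. With probability at least $1/2$ it puts the query outside $I_{p+1}$, which ends the revelations for that query.

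Thus one query reveals at most $2$ new signs in expectation. Reaching an innermost interval reveals all $P$ signs of its well. Hence $NP/2\le2n$, which completes the proof. □

### 4.2 Unknown semi-norm

In the exceptional cases, a single function supports the hard examples for all values of $M$ at once. The algorithm must share its queries among them.

**Theorem 4.4** *Let $(r,s)$ be exceptional, $L\ge4^d$, and $\varphi_i>0$ for $i\ge0$. For each $n$ let an algorithm with $n$ queries be given, which may depend on $r,s,L$. Suppose that for every $i$ and all sufficiently small $h$ (depending on $i$), its error on $\mathcal K(r,2^i,s,L)$ is at most $2^ih^r$ whenever $n\ge\varphi_i\Psi(h;L2^{is})$. Then*
$$\sum_{i\ge0}\frac1{\varphi_i}<\infty .$$

**Proof:** Recall that $\gamma=d-rs$. We apply Lemma 4.2 with $k=d$ and $\beta=d/s$. This is allowed: either $\beta>r$, or $d=1$ and $\beta=r=2$.

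For $p\ge1$ let
$$S_p:=\{y:2^{-p-1}<|y-y_0|<2^{-p}\},\qquad\varepsilon_p:=2^{-pd/s}.$$
Let $n_p$ be the expected number of queries in $S_p$ during the run on $u$. Then $\sum_pn_p\le n$.

Fix a large constant $i_0$ and any $i_1>i_0$, and take $n$ large. For $i_0\le i\le i_1$, define $h_i$ by $\varphi_i\Psi(h_i;L2^{is})=n$. Say that $p$ is *active* for $i$ if $\varepsilon_p\ge4\cdot2^ih_i^r$.

For such a pair let $t:=(C_2\varepsilon_p2^{-i})^{1/r}$. Then
$$(2^{-p}/t)^d=C_2^{-d/r}\,2^{id/r}\varepsilon_p^{-\gamma/r},$$
which is large by the choice of $i_0$. So $S_p$ contains at least $c2^{id/r}\varepsilon_p^{-\gamma/r}$ disjoint cubes $Q$ of side $t$. With $R=2^{-p}$, the function $u$ and all the corresponding $u_Q$ belong to $\mathcal K(r,2^i,s,L)$. Lemma 4.1 gives
$$n_p\ge c\,2^{id/r}\varepsilon_p^{-\gamma/r}.$$

For fixed $p$ these lower bounds grow geometrically in $i$. The largest of them is therefore at least a constant times their sum. Summing over $p$, we obtain
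$$n\ge c\sum_{i=i_0}^{i_1}2^{id/r}\sum_{p\text{ active for }i}\varepsilon_p^{-\gamma/r}.$$
For large $n$, the inner sum is at least $c\,2^{-i\gamma/r}h_i^{-\gamma}$ if $\gamma>0$, and at least $c\log(1/h_i)$ if $\gamma=0$. Since $(d-\gamma)/r=s$,
$$n\ge\frac cL\sum_{i=i_0}^{i_1}\Psi(h_i;L2^{is})=\frac{cn}L\sum_{i=i_0}^{i_1}\frac1{\varphi_i}.$$
The constant $c$ does not depend on $i_1$, so the series converges. □

Conversely, any sequence with $\sum_i1/\varphi_i<\infty$ can be multiplied by a constant and used in Theorem 3.1(iii). This proves the characterization stated in the introduction.

**Remark 4.5** Functions in $\mathcal C(1,M,d)$ have Lipschitz constant at most $\sqrt d\,M$. So Theorem 4.4 applies to the Lipschitz classes for which the question in [4] was raised, and no method removes the logarithm there. For $d=1$, the introductory formula (1.7) of [4] corresponds to the overhead $\log M$, rather than the $(\log M)^2$ of Theorem 3.2 in that paper. Theorem 4.4 shows that this smaller overhead is not attainable.
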